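\documentclass[pre,aps,preprint,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\HH}{\mathbb{H}}

\begin{document}

\title{Inhibitory quadratic integrate-and-fire networks need heavy-tailed currents to have a critical heterogeneity, with a sharp exponent set by the synapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an inhibitory network of quadratic integrate-and-fire neurons with Lorentzian currents and first-order synapses, no coupling strength or synaptic time constant destabilizes the asynchronous state once the relative width of the currents exceeds $0.1453\ldots$. We ask which distributions of currents can protect the asynchronous state in this uniform way. We consider noise-free, globally coupled networks in the mean-field limit, with synapses made of a delay and any number of first-order stages. For each such synapse we find a sharp exponent $\alpha_c$. If some currents are positive and the fraction above $\eta$ is $o(\eta^{-\alpha_c})$, then an oscillatory linear instability occurs for some coupling strength and synaptic time scale. No smoothness, symmetry or unimodality is needed. If that fraction is $(1+\eta)^{-\alpha_c}$, no linear instability ever occurs. For first-order synapses $4.8<\alpha_c<5$, for pure delays $\alpha_c=3/2$, and the other synapses lie in between. Thus a finite fifth moment always rules out a critical heterogeneity, while a finite fourth moment need not. For positive densities that are analytic and decay in a strip, we also prove that the instability gives rise to periodic solutions of the nonlinear mean-field dynamics.
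\end{abstract}

\maketitle

\section{Introduction}

Gamma oscillations generated by mutual inhibition are usually regarded as fragile. In simulations, a modest spread in the external currents is enough to desynchronize the network~\cite{WB96,WCR+98,TJ00}. Devalle, Roxin and Montbri\'o~\cite{DRM17} gave this observation a precise form, using the exact firing rate equations for quadratic integrate-and-fire (QIF) neurons~\cite{MPR15}. For first-order synapses and Lorentzian currents with center $\Theta>0$ and half-width $\Delta$, they showed that the region of oscillatory instability vanishes at
\begin{equation}
\Delta/\Theta=\delta_c=\tfrac15\sqrt{5-2\sqrt5}=0.1453\ldots
\label{deltac}
\end{equation}
What is remarkable about this threshold is its uniformity. Above it, the asynchronous state is stable for every coupling strength and every synaptic time constant. Stability has become a property of the distribution of currents alone, and it is natural to ask which distributions have this property.

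Previous work on non-Lorentzian currents has mostly compared particular families. Stability equations for heterogeneous networks were derived in~\cite{NHM+00,HM03}. Neltner et al.~\cite{NHM+00} measured robustness by the disorder at which linear stability changes, and found it much enhanced when strong drive is cancelled by strong inhibition. Exact reductions are now available for rational densities~\cite{KKN21}. Pyragas and Pyragas~\cite{PP22} studied the model of~\cite{DRM17} with $q$-Gaussian currents and found that the dynamics depend markedly on the shape of the distribution. Pietras and Montbri\'o~\cite{PM24} compared Lorentzian, Gaussian and uniform currents, and found that the dynamics are typically similar unless gap junctions are present. The onset of oscillations in a related conductance-based model was analyzed in~\cite{KAC21}. To our knowledge, these studies do not determine when a threshold such as Eq.~\eqref{deltac} can exist.

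Here we show that it can exist only if the currents have a heavy upper tail, and we find the exact borderline. The result holds for arbitrary distributions with a finite firing rate, and for synapses with any combination of latency, rise and decay. Two observations lead to it. First, stability for all synaptic time scales is a \emph{convex} condition on the response function of the population. Second, a suitable average of that response function over coupling strengths is the \emph{same for every distribution}. Together they reduce the problem to a single family of power laws.

\section{Results}

We measure time in units of the membrane time constant and consider the network
\begin{equation}
\dot V_i=V_i^2+\eta_i-JS,\qquad J>0,
\label{qif}
\end{equation}
in the limit of infinitely many neurons. A neuron spikes at $V_i=+\infty$ and is reset to $-\infty$. The currents have a probability distribution $\mu$. We write $M_p=\int_{\eta>0}\eta^p\,d\mu$, and always assume $M_{1/2}<\infty$, so that the mean firing rate is finite.

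The synaptic activation $S$ is obtained from the mean firing rate $R$ through a linear filter with transfer function $1/P(\tau_d\lambda)$, where
\begin{equation}
P(\zeta)=e^{c_0\zeta}\prod_{l=1}^n(1+c_l\zeta),\qquad c_0\ge0,\quad c_1,\dots,c_n>0,
\label{synapse}
\end{equation}
and $P$ is not constant. The function $P$ fixes the shape of the synapse, and $\tau_d>0$ its time scale. The first-order synapse $\tau_d\dot S=-S+R$ of~\cite{DRM17} has $P=1+\zeta$. A pure delay has $P=e^\zeta$.

\subsection{Linear stability of the asynchronous state}

Under a constant inhibition $x=JS$ the population fires at the rate
\[
r(x)=\frac1\pi\int_{\eta>x}\sqrt{\eta-x}\,d\mu .
\]
Suppose that some currents are positive, that is, $\mu(0,\infty)>0$. Then $x=Jr(x)$ has a unique solution, which defines the asynchronous state. Every $x>0$ with $r(x)>0$ arises from exactly one $J$, so we may use $x$ in place of $J$. Perturbations proportional to $e^{\lambda t}$, with $\lambda$ in the half-plane $\HH=\{\Re\lambda>0\}$, obey the characteristic equation
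\begin{equation}
P(\tau_d\lambda)+L_x(\lambda)=0,\qquad
L_x(\lambda)=\frac{x}{\pi r(x)}\int_{\eta>x}\frac{2\sqrt{\eta-x}}{\lambda^2+4(\eta-x)}\,d\mu ,
\label{ceq}
\end{equation}
see Materials and Methods. We call the state \emph{unstable} if Eq.~\eqref{ceq} has a root in $\HH$. Both terms are positive for real $\lambda>0$, so every instability is oscillatory.

We call $\mu$ \emph{absolutely stable} if there is no instability for any $J>0$ and $\tau_d>0$. Silent populations, with $\mu(0,\infty)=0$, count as absolutely stable.

\subsection{A convex criterion which eliminates the synaptic time scale}

Follow the curve $P(it)$ from $t=0$ until its argument reaches $\pi$, or for all $t>0$ if this never happens. This arc and its mirror image bound an open region $\Omega$ containing the origin. For first-order synapses $\Omega$ is the half-plane $\Re w<1$. For second-order synapses it is the inside of a parabola, and for pure delays it is the unit disc.

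\begin{theorem}\label{thm:convex}
For every synapse of the form~\eqref{synapse}, the region $\Omega$ is convex and
\begin{equation}
\{|w|<1\}\subset\Omega\subset\{\Re w<1\}.
\label{nest}
\end{equation}
At a given $x$, Eq.~\eqref{ceq} has no root in $\HH$ for any $\tau_d>0$ if and only if $-L_x(\HH)\subset\overline\Omega$.
\end{theorem}

This is a criterion of Nyquist--Penrose type~\cite{Pen60}, but it needs no boundary values of $L_x$ and so applies to singular distributions as well. When populations are pooled, $L_x$ is the average of their individual functions, weighted by their contributions to the firing rate. Hence any mixture of absolutely stable distributions is absolutely stable.

The criterion also extends Eq.~\eqref{deltac} to any shape. Let $\eta=\Theta+\Delta Y$, where $Y$ is a fixed random variable and $\Delta>0$. For $y$ such that $\Pr(Y>y)>0$, put
\[
\chi_y(\lambda)=\frac{\mathbb E\big[\,2\sqrt{Y-y}\,/(\lambda^2+4(Y-y));\,Y>y\,\big]}{\mathbb E\big[\sqrt{Y-y};\,Y>y\,\big]},
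\qquad
\gamma(y)=\sup\{\gamma\ge0:-\gamma\chi_y(\HH)\subset\overline\Omega\}.
\]
With $x=\Theta+\Delta y$ we have $L_x(\lambda)=(y+\Theta/\Delta)\,\chi_y(\lambda/\sqrt\Delta)$. Therefore the currents are absolutely stable exactly when
\begin{equation}
\Theta/\Delta\le\vartheta_c:=\inf_y\,[\gamma(y)-y].
\label{theta}
\end{equation}
We say that the shape has a \emph{critical heterogeneity} if $\vartheta_c>0$. In that case it is $\delta_c=1/\vartheta_c$.

\subsection{The critical exponent}

For $p>1/2$ we introduce the response function of a pure power law,
\[
\Pi_p(\xi)=\frac1{B_p}\int_0^\infty\frac{2}{\xi^2+4I}\,\frac{\sqrt I\,dI}{(1+I)^{1+p}},
\qquad B_p=\int_0^\infty\frac{\sqrt I\,dI}{(1+I)^{1+p}}.
\]
The key fact is that \emph{every} distribution with $0<M_p<\infty$ satisfies
\begin{equation}
\int L_x(\xi\sqrt x)\,w_p(dx)=\Pi_p(\xi),\qquad
w_p(dx)=\frac{\pi\,x^{p-3/2}\,r(x)}{B_pM_p}\,dx ,
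\label{average}
\end{equation}
for all $\xi\in\HH$, and that $w_p$ is a probability measure on $x>0$. If the average of $-L_x$ leaves the convex set $\overline\Omega$, then so does $-L_x$ for some $x$. This leads us to define
\begin{equation}
\alpha_c=\sup\{p>1/2:\ -\Pi_p(\HH)\subset\overline\Omega\},
\label{alphac}
\end{equation}
a number which depends only on the shape of the synapse.

\begin{theorem}\label{thm:main}
Fix a synapse of the form~\eqref{synapse}.
\begin{enumerate}
\item[(a)] Let $\mu$ be any distribution with $\mu(0,\infty)>0$ and $\mu(\eta,\infty)=o(\eta^{-\alpha_c})$ as $\eta\to\infty$. Then the asynchronous state is unstable for some $J>0$ and $\tau_d>0$.
\item[(b)] The distribution with $\mu(\eta,\infty)=(1+\eta)^{-\alpha_c}$ for $\eta\ge0$ is absolutely stable.
\item[(c)] For first-order synapses $4.8<\alpha_c<5$. For pure delays $\alpha_c=3/2$. These are the largest and the smallest exponents among the synapses~\eqref{synapse}.
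\item[(d)] For each $p>\alpha_c$ there is $\epsilon_p>0$, independent of $\mu$, with the following property. If $0<M_{2p}<\infty$, the unstable state can be chosen so that a fraction at least $\epsilon_pM_p^2/M_{2p}$ of the neurons fire.
\end{enumerate}
\end{theorem}

By (b), the $o$ in (a) cannot be replaced by $O$. Part (d) shows that the instability is not merely an effect of a few extreme cells.

The hypothesis of (a) can be read from the f-I curve of the population. Since $\pi r(x)=\int_0^\infty\mu(x+k^2,\infty)\,dk\ge\sqrt x\,\mu(2x,\infty)$, the tail condition is equivalent to $r(x)=o(x^{1/2-\alpha_c})$. Yet the Wilson--Cowan equation with first-order synapses is stable whatever its increasing f-I curve~\cite{DRM17}. The static curve thus contains information about spike synchrony which the heuristic equation does not use.

\subsubsection{Shapes with and without a critical heterogeneity}

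\begin{theorem}\label{thm:shapes}
Fix a synapse of the form~\eqref{synapse}, and let $\eta=\Theta+\Delta Y$.
\begin{enumerate}
\item[(a)] If $\Pr(Y>0)>0$ and $\Pr(Y>y)=o(y^{-\alpha_c})$, there is no critical heterogeneity. If in addition $Y$ is unbounded above, then $\vartheta_c=-\infty$.
\item[(b)] Suppose that for large $y$ the variable $Y$ has a positive $C^1$ density $g$, with $yg'(y)/g(y)\to-1-\alpha$ and $1/2<\alpha<\alpha_c$. Then $\vartheta_c>-\infty$.
\item[(c)] The symmetric unimodal density $\frac\alpha2(1+|y|)^{-1-\alpha}$, with $\alpha>1/2$, has a critical heterogeneity if and only if $\alpha\le\alpha_c$.
\item[(d)] For first-order synapses, the $q$-Gaussian density proportional to $(1+y^2)^{-\nu}$, with $\nu=1,2,3,\dots$, has a critical heterogeneity if and only if $\nu\le2$.
\end{enumerate}
\end{theorem}

The family in (d) is the one used in~\cite{PP22} to interpolate between the Lorentzian ($\nu=1$) and the Gaussian ($\nu\to\infty$). The threshold~\eqref{deltac} is already lost at its third member. From there on, instabilities occur for every $\Theta$ and $\Delta$, even when most neurons are excitable rather than oscillatory.

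\subsection{Periodic solutions of the nonlinear network}

By a solution of the mean-field network we mean a continuous rate $R(t)$ together with, for almost every $\eta$, a distribution of voltages transported by Eq.~\eqref{qif}. The mean number of spikes in any time interval must equal the integral of $R$ over that interval.

\begin{theorem}\label{thm:hopf}
Fix a synapse of the form~\eqref{synapse}. Let $\mu$ have a positive density $g$ which extends holomorphically to a strip $|\Im\eta|\le d$, with $|g(\eta)|\le C(1+|\eta|)^{-\beta}$ there for some $\beta>3/2$. Suppose that at $J=J_0$ the asynchronous state is unstable for some $\tau_d$. Then there are $\tau_0,\omega_0>0$ and a sequence of parameters $(J,\tau_d)\to(J_0,\tau_0)$ at which the network has periodic solutions with nonconstant firing rate. The amplitudes of these rates tend to zero, and their angular frequencies tend to $\omega_0$.
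\end{theorem}

By Theorem~\ref{thm:main}(a), this applies to Gaussian currents, and to $q$-Gaussian currents with $\nu\ge3$, for every center and every width.

\section{Discussion}

We have found how heavy the tail of the currents must be for heterogeneity to prevent every oscillatory instability of an inhibitory QIF network. The role of the tail has a simple interpretation. Inhibition silences all neurons with $\eta<x$, so the relevant heterogeneity is the spread of the remaining currents, compared with $x$. For a power law this ratio is independent of $x$, and it decreases as the exponent grows. Equation~\eqref{average} turns this picture into a proof for distributions with no regularity at all. It also allows synapses to be compared: adding a latency or a rise time to a first-order synapse can only lower the exponent.

The results have three limitations. (\textit{i}) As in Eq.~\eqref{deltac}, the coupling and the synaptic time scale are free. We do not claim an instability at prescribed physiological values, so there is no conflict with the simulations in~\cite{WB96,WCR+98,TJ00}. (\textit{ii}) Absolute stability is a spectral property. It does not exclude oscillations of large amplitude, and we have not determined whether the periodic solutions of Theorem~\ref{thm:hopf} are stable. (\textit{iii}) The network is infinite, globally coupled and free of noise. Equation~\eqref{average} relies on the exact scaling of the QIF neuron, which other Class 1 neurons share only near threshold.

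\section{Materials and Methods}

\subsection{The characteristic equation}

Under any common input, neurons with the same current preserve a Lorentzian distribution of voltages~\cite{MPR15}. If it has center $\Re z$ and half-width $\Im z$, then
\begin{equation}
\dot z=z^2+\eta-JS,
\label{riccati}
\end{equation}
and their firing rate is $\Im z/\pi$. In the asynchronous state $z=i\sqrt I$ when $I=\eta-x>0$. Neurons with $I\le0$ are at rest and do not contribute to the linearized rate. Linearizing Eq.~\eqref{riccati} gives
\begin{equation}
\delta R(t)=-J\int_0^\infty K(s)\,\delta S(t-s)\,ds,\qquad
K(s)=\frac1\pi\int_{\eta>x}\sin\big(2s\sqrt{\eta-x}\big)\,d\mu .
\label{kernel}
\end{equation}
The Laplace transform of $JK$ is $L_x$, which yields Eq.~\eqref{ceq}. For Lorentzian currents and first-order synapses this is the characteristic equation of~\cite{DRM17}.

Let $Q$ be the open first quadrant. From Eq.~\eqref{ceq}, $L_x$ is holomorphic on $\HH$, positive on the real axis, and satisfies $\Im L_x<0$ on $Q$. It tends to zero along every ray in $\HH$. In particular, $-L_x$ omits $[0,\infty)$.

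\subsection{Proof of Theorem~\ref{thm:convex}}

\subsubsection{Geometry of $\Omega$}

Let $\Lambda(\zeta)=c_0\zeta+\sum_l\log(1+c_l\zeta)$ on $\overline\HH$. The function $\theta(t)=\Im\Lambda(it)$ has positive derivative, and increases from $0$ to a limit $\theta_\infty\le\infty$. Define $\varrho(\theta(t))=|P(it)|$, and set $\varrho(\theta)=\infty$ for $\theta\ge\theta_\infty$. Then $\varrho$ is nondecreasing, $\varrho(0)=1$, and
\[
\Omega=\{w:|w|<\varrho(|\arg w|)\},\qquad |\arg w|\le\pi .
\]

By Rolle's theorem, $P'$ is $e^{c_0\zeta}$ times a polynomial with only negative zeros. Hence the direction $\pi/2+\arg P'(it)$ of the tangent to the curve $P(it)$ is nondecreasing. This is the arc convexity property known for stable polynomials~\cite{HB93}. The direction equals $\pi/2+\theta(t)+\arg\Lambda'(it)$, and $-\pi/2<\arg\Lambda'(it)\le0$. It therefore starts at $\pi/2$, and is at most $3\pi/2$ while $\theta(t)\le\pi$. So the arc and its mirror image bound a convex region. The tangent at $w=1$ is vertical and $\varrho\ge1$, which gives Eq.~\eqref{nest}.

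Since $\Re\Lambda'>0$ on the convex set $\overline\HH$, the map $\Lambda$ is injective. It is also proper. It maps $\partial Q$ onto the union of $[0,\infty)$ and the curve $\log\varrho(\theta)+i\theta$, and $\Re\Lambda>0$ on $Q$. Therefore it maps $Q$ conformally onto
\[
G=\{s+i\theta:\ \theta>0,\ s>\log\varrho(\theta)\}.
\]
For $\zeta\in Q$ it follows that $|P(\zeta)|>\varrho(\Im\Lambda(\zeta))\ge\varrho(|\arg P(\zeta)|)$. Using conjugation, and $P>1$ on the positive axis, we obtain
\begin{equation}
P(\HH)\cap\overline\Omega=\emptyset .
\label{disjoint}
\end{equation}
This proves that the condition $-L_x(\HH)\subset\overline\Omega$ excludes roots for every $\tau_d$.

\subsubsection{Necessity of the condition}

Assume that there is no root in $\HH$ for any $\tau_d$. On the upper half-plane define
\[
h(W)=\pi/2-\arg\Lambda^{-1}(W)\quad\text{for }W\in G,\qquad h(W)=0\quad\text{otherwise}.
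\]
This function is bounded, continuous and nonnegative, and it is harmonic where it is positive. Hence it is subharmonic. On $G$ its derivative with respect to $\Im W$ is $-\Re[1/(\zeta\Lambda'(\zeta))]$, where $\zeta=\Lambda^{-1}(W)$. This is negative, because $\zeta\Lambda'=c_0\zeta+\sum_lc_l\zeta/(1+c_l\zeta)$ has positive real part. So $h$ is nonincreasing in $\Im W$.

Let $W(\lambda)=\log(-L_x(\lambda))$, with imaginary part in $(0,2\pi)$, and let $u=h\circ W$. Then $u$ is bounded and subharmonic on $\HH$. For $\lambda\in Q$ we have $\Im W(\lambda)<\pi$. The number $W(\bar\lambda)$ has the same real part, and its imaginary part is $2\pi-\Im W(\lambda)$. Thus $u(\bar\lambda)\le u(\lambda)$.

The continuous function $u(\lambda)+\arg\lambda-\pi/2$ has no zero in $Q$. Indeed, at a zero we would have $u(\lambda)>0$, and $\zeta=\Lambda^{-1}(W(\lambda))$ would have the same argument as $\lambda$. Then $\lambda$ would solve Eq.~\eqref{ceq} with $\tau_d=\zeta/\lambda>0$. Far out on a ray in $Q$ we have $|L_x|<1$, so $u=0$ and the function is negative. It is therefore negative on all of $Q$, and
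\[
0\le u(\lambda)\le\pi/2-|\arg\lambda|\qquad\text{on }\HH .
\]
A bounded subharmonic function on a half-plane, with nonpositive boundary values outside a finite set, is nonpositive~\cite{Ran95}. Hence $u\equiv0$. For $\lambda\in Q$ this says that $W(\lambda)\notin G$, that is, $-L_x(\lambda)\in\overline\Omega$. Conjugation and continuity extend this to $\HH$. \hfill$\square$

\subsection{Power laws and the averaging identity}

\subsubsection{A uniform bound}

For an odd function $\psi\in H^1(\mathbb R)\cap L^1(\mathbb R)$ and $\lambda\in\HH$, set
\[
C_\psi(\lambda)=\int_{\mathbb R}\frac{2k\,\psi(k)}{\lambda^2+4k^2}\,dk
=\int_0^\infty e^{-\lambda t}\Big[\int_{\mathbb R}\psi(k)\sin(2kt)\,dk\Big]dt .
\]
By the Cauchy--Schwarz inequality and Plancherel's theorem, the bracket has $L^1$ norm at most $C\|\psi\|_{H^1}$. So $C_\psi$ is continuous on $\overline\HH$, vanishes at infinity, and satisfies
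\begin{equation}
\sup_{\overline\HH}|C_\psi|\le C\|\psi\|_{H^1}.
\label{H1}
\end{equation}
If $Y$ has a density $g$ above $y$, the substitution $Y-y=k^2$ gives
\begin{equation}
\chi_y=C_\psi\Big/\int_{\mathbb R} k\psi\,dk,\qquad \psi(k)=k\,g(y+k^2).
\label{chipsi}
\end{equation}

In the same way, $\Pi_p=C_{\psi_p}/B_p$ with $\psi_p=k(1+k^2)^{-1-p}$. These are close relatives of the dispersion functions of power-law plasmas~\cite{ST91}. By Eq.~\eqref{H1}, the map $p\mapsto\Pi_p$ is locally Lipschitz in the supremum norm on $\overline\HH$. Moreover, $\psi_p$ is a positive mixture of the functions $ke^{-bk^2}$, $b>0$, whose sine transforms are positive. Therefore
\begin{equation}
|\Pi_p(\xi)|\le\Pi_p(0)=\frac{\mathrm B(\frac12,p+\frac12)}{2\,\mathrm B(\frac32,p-\frac12)}=p-\frac12 ,
\label{static}
\end{equation}
where $\mathrm B$ is the beta function.

\subsubsection{Derivation of Eq.~\eqref{average}}

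For $\eta>0$ and bounded $f$, the substitution $x=\eta/(1+I)$ gives
\begin{equation}
\int_0^\eta x^{p-3/2}\sqrt{\eta-x}\;f\Big(\frac{\eta-x}{x}\Big)dx
=\eta^p\int_0^\infty\frac{f(I)\sqrt I\,dI}{(1+I)^{1+p}} .
\label{subst}
\end{equation}
Integrate over $\mu$ and use Fubini's theorem. With $f=1$ we find that $w_p$ has mass one. With $f(I)=2/(\xi^2+4I)$, which is bounded for $\xi\in\HH$, we find Eq.~\eqref{average}.

Let $\mu_p$ be the distribution with $\mu_p(\eta,\infty)=(1+\eta)^{-p}$ for $\eta\ge0$. By scaling, it has $r(x)\propto(1+x)^{1/2-p}$ and
\begin{equation}
L_x(\lambda)=\frac{x}{1+x}\,\Pi_p\Big(\frac{\lambda}{\sqrt{1+x}}\Big).
\label{lomax}
\end{equation}
Apply Eq.~\eqref{average} to $\mu_p$ with an exponent $q\in(1/2,p)$. Under $w_q$, the variable $b=x/(1+x)$ has the beta distribution with parameters $q-1/2$ and $p-q$. Hence
\begin{equation}
\Pi_q(\xi)=\mathbb E\big[\,b\,\Pi_p(\xi\sqrt b)\,\big],\qquad \mathbb E\,b=\frac{2q-1}{2p-1}<1 .
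\label{mixture}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Calculation of the exponent: parts (b) and (c)}

Let $A$ be the set of exponents in Eq.~\eqref{alphac}. It is closed in $(1/2,\infty)$, and it contains $(1/2,3/2]$ by Eqs.~\eqref{nest} and~\eqref{static}. By Eq.~\eqref{mixture} and convexity, it is an interval. We now show that $5\notin A$.

A direct integration gives $\Pi_1=T^2/2$, where $T=2/(2+\xi)$. For $c>0$ we have
\[
\int_0^\infty\frac{2}{\xi^2+4I}\frac{\sqrt I\,dI}{(c+I)^{1+p}}=B_p\,c^{-p-1/2}\,\Pi_p(\xi/\sqrt c).
\]
Differentiating at $c=1$, and using $(p+1)B_{p+1}=(p-\frac12)B_p$, gives
\[
(2p-1)\,\Pi_{p+1}=(2p+1)\,\Pi_p+\xi\,\Pi_p' .
\]
Since $\xi\,\partial_\xi T^k=-k(T^k-T^{k+1})$, four steps of this recursion yield
\[
2\Pi_5=T^2+2T^3+\tfrac{18}7T^4+\tfrac{16}7T^5+\tfrac87T^6 .
\]
On the imaginary axis $T=e^{-i\phi}\cos\phi$. With $s=\cos^2\phi\in[0,1]$ we obtain
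\[
-2\Re\Pi_5=f(s):=s+\tfrac17\big(10s^2+16s^3+32s^4+128s^5-256s^6\big).
\]
Now $f(2/3)=10610/5103=2.079\ldots>2$. By continuity $\Re(-\Pi_5)>1$ somewhere in $\HH$, so $5\notin A$ by Eq.~\eqref{nest}. Thus $A=(1/2,\alpha_c]$ with $3/2\le\alpha_c<5$. Part (b) follows from $\alpha_c\in A$, Eq.~\eqref{lomax} and Theorem~\ref{thm:convex}.

Equation~\eqref{nest} shows that pure delays have the smallest exponent, and first-order synapses the largest. For pure delays, Eq.~\eqref{static} gives $\alpha_c=3/2$.

For the remaining lower bound, note that $f'/s^5$ and $f''/s^4$ are decreasing. Also $0<f'(2/3)<0.54$, $f'(0.68)<0$ and $f''(2/3)<0$. So $f$ attains its maximum in $[2/3,0.68]$, where it is concave, and
\[
\max f\le f(2/3)+0.54\,(0.68-2/3)<2.09 .
\]
By the minimum principle, $\Re\Pi_5\ge-1.045$ on $\HH$. Equation~\eqref{mixture} then gives $\Re\Pi_q\ge-1.045\,(2q-1)/9$, which exceeds $-1$ at $q=4.805$. Hence $\alpha_c>4.8$ for first-order synapses.

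\subsubsection{Tails lighter than the critical one: part (a)}

The set $-\Pi_{\alpha_c}(\overline\HH\cup\{\infty\})$ is compact and lies in $\overline\Omega$. If it lay in the open set $\Omega$, slightly larger exponents would belong to $A$. So there is $\xi_0\in\overline\HH$ with $-\Pi_{\alpha_c}(\xi_0)\in\partial\Omega$. Choose a real affine function $\ell$ which vanishes at this point and is positive on $\Omega$.

Suppose that $\mu$ satisfies the hypotheses of (a) and is absolutely stable. For $1/2<p<\alpha_c$ we have $0<M_p<\infty$. Define
\[
a(p,\xi)=B_pM_p\,\ell(-\Pi_p(\xi)),\qquad \xi\in\overline\HH .
\]
For $\xi\in\HH$, Eq.~\eqref{average} gives
\[
a(p,\xi)=\pi\int x^{p-3/2}\,r(x)\,\ell\big(-L_x(\xi\sqrt x)\big)\,dx .
\]
The integrand is nonnegative by Theorem~\ref{thm:convex}. For $1<p<\alpha_c$, H\"older's inequality therefore yields
\begin{equation}
a(1,\xi)\le a(\tfrac34,\xi)^{1-\sigma}\,a(p,\xi)^{\sigma},\qquad \sigma=\frac1{4p-3}.
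\label{holder}
\end{equation}
By continuity this also holds at $\xi=\xi_0$.

Now let $p\uparrow\alpha_c$. The Lipschitz dependence of $\Pi_p$ on $p$ gives $\ell(-\Pi_p(\xi_0))=O(\alpha_c-p)$. The tail hypothesis gives
\[
M_p=p\int_0^\infty\eta^{p-1}\mu(\eta,\infty)\,d\eta=o\Big(\frac1{\alpha_c-p}\Big).
\]
So $a(p,\xi_0)\to0$, and Eq.~\eqref{holder} forces $a(1,\xi_0)=0$. But $|\Pi_1|\le1/2$, so $-\Pi_1(\xi_0)\in\Omega$ and $a(1,\xi_0)>0$. This contradiction proves (a).

\subsubsection{The fraction of active neurons: part (d)}

Since $p>\alpha_c$, there are $\xi\in\HH$ and a real affine function $\ell$, nonnegative on $\overline\Omega$, with $\ell(-\Pi_p(\xi))=-1$. We have $|L_x(\xi\sqrt x)|\le\sup_{I\ge0}2/|\xi^2+4I|$. Hence $\ell(-L_x(\xi\sqrt x))\ge-C$, with $C$ independent of $x$ and $\mu$.

By Eq.~\eqref{average}, the set of $x$ where this quantity is negative has $w_p$-measure at least $1/C$. Choose $x_1$ in that set with $w_p(x_1,\infty)\ge1/(2C)$. By Theorem~\ref{thm:convex}, the state with inhibition $x_1$ is unstable for some $\tau_d$. Only currents above $x_1$ contribute to $w_p(x_1,\infty)$. So Eq.~\eqref{subst} and the Cauchy--Schwarz inequality give
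\[
\frac{M_p}{2C}\le\int_{\eta>x_1}\eta^p\,d\mu\le\sqrt{M_{2p}\,\mu(x_1,\infty)} .
\]
This proves (d), with $\epsilon_p=1/(4C^2)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:shapes}}

Part (a) follows from Theorem~\ref{thm:main}(a), because the tail condition is preserved by translation and scaling.

For (b), write $y\,\chi_y(\xi\sqrt y)=C_\psi(\xi)/\int k\psi\,dk$, with $\psi(k)=k\,g(y(1+k^2))/g(y)$. Fix $\alpha'\in(1/2,\alpha)$. For large $y$ and all $s\ge1$, the hypothesis gives $g(ys)/g(y)\le s^{-1-\alpha'}$ and a uniform bound on $ys\,g'(ys)/g(ys)$. By dominated convergence, $\psi\to\psi_\alpha$ in $H^1$ and $\int k\psi\,dk\to B_\alpha$. So $y\,\chi_y(\xi\sqrt y)\to\Pi_\alpha(\xi)$ uniformly on $\HH$, by Eq.~\eqref{H1}. By Eq.~\eqref{mixture}, the bounded set $-\Pi_\alpha(\HH)$ lies in $\frac{2\alpha-1}{2\alpha_c-1}\overline\Omega$, and hence in a compact subset of $\Omega$. Thus $\gamma(y)\ge y$ for all $y$ above some $y_1>0$. Since $\gamma\ge0$, Eq.~\eqref{theta} gives $\vartheta_c\ge-y_1$.

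In (c) and (d), the absence of a critical heterogeneity for $\alpha>\alpha_c$ and for $\nu\ge3$ follows from (a), since $2\nu-1\ge5>\alpha_c$. The case $\nu=1$ is Eq.~\eqref{deltac}. In the remaining cases we must bound $\gamma(y)-y$ below by a positive constant. For $y\le-1$ it is at least $1$. For $-1\le y\le0$, Eqs.~\eqref{H1} and~\eqref{chipsi} give a uniform bound $|\chi_y|\le C$, so $\gamma(y)\ge1/C$ by Eq.~\eqref{nest}. It remains to treat $y\ge0$.

In (c) we have $\chi_y(\lambda)=(1+y)^{-1}\Pi_\alpha(\lambda/\sqrt{1+y})$. Hence $\gamma(y)\ge1+y$ when $\alpha\le\alpha_c$.

For $\nu=2$, write $\sqrt{y+i\Delta}=\rho(m+ia)$, with $\rho>0$ and $m^2+a^2=1$. Since $y\ge0$, we have $1/2\le m^2\le1$. For a centered Lorentzian of half-width $\Delta$, the numerator and denominator of $\chi_y$ are $2\rho a/(\lambda^2+4\rho m\lambda+4\rho^2)$ and $\rho a$. The density with $\nu=2$ is obtained from this Lorentzian by applying $1-\Delta\partial_\Delta$ at $\Delta=1$. Applying this operator to the numerator and to the denominator gives
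\[
\rho^2\chi_y(2\rho z)=\frac1{2D}+\frac{m(z+2m)}{D^2},\qquad D=z^2+2mz+1,\quad \rho^2=\sqrt{1+y^2}.
\]
At $z=i\omega$, put $s=|D|^2=(1-\omega^2)^2+4m^2\omega^2\ge4m^2\omega^2$. The real part of the right side is
\[
\frac{1-\omega^2}{2s}-\frac{2m^2(s+2\omega^2-2)}{s^2}
\ \ge\ -\frac14-\frac14\Big(m+\frac1{2m}\Big)^2\ \ge\ -\frac{13}{16}.
\]
Here we used $(cs-2)/s^2\le c^2/8$, with $c=1+1/(2m^2)$. By the minimum principle, $\gamma(y)\ge\frac{16}{13}\sqrt{1+y^2}\ge y+\frac3{13}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:hopf}}

We solve a self-consistency equation for the periodic input, a strategy used for stochastic neurons in~\cite{CTV21}. The response of the neurons is described by the Weyl function of Hill's equation, whose relation to the rotation number is classical~\cite{JM82}. Let $x_0$ be the stationary inhibition at $J_0$, and write $L=L_{x_0}$.

\subsubsection{The firing rate under periodic inhibition}

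Let $JS=x_0+u(t)$, with $u$ real, continuous and periodic, and let $\|u\|$ be its supremum norm. For $\Im\eta>0$, let $f$ be the square-integrable solution of
\[
-f''(s)+[x_0+u(t-s)]f(s)=\eta f(s),\qquad s>0,\qquad f(0)=1 .
\]
Then $z(t;\eta)=f'(0)$ is a periodic solution of Eq.~\eqref{riccati}. It is holomorphic in $\eta$, and $\Im z=\Im\eta\,\|f\|_2^2>0$. For $u=0$ we have $f_0=e^{z_0s}$, where $z_0^2=x_0-\eta$ and $\Re z_0<0$. Consequently $\|f_0\|_2^2\le|z_0|/\Im\eta$. The Wronskian and resolvent identities give
\begin{equation}
z=z_0-\int_0^\infty u_t\,f f_0\,ds,\qquad f=f_0-(H_0+u_t-\eta)^{-1}u_tf_0 ,
\label{weyl}
\end{equation}
where $u_t(s)=u(t-s)$ and $H_0=-\partial_s^2+x_0$ has a Dirichlet boundary condition. Since $H_0+u_t$ is self-adjoint, $|z|\le C_\epsilon(1+|\eta|)^{1/2}$ for $\Im\eta\ge\epsilon$. Define
\begin{equation}
R[u](t)=\frac1\pi\Im\int_{\Im\eta=d}g(\eta)\,z(t;\eta)\,d\eta .
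\label{rate}
\end{equation}

We check that this is the firing rate of a periodic state of the population. Shifting the contour, we find
\begin{equation}
R[u](t)=\lim_{\epsilon\downarrow0}\frac1\pi\int_{\mathbb R}g(E)\,\Im z(t;E+i\epsilon)\,dE ,
\label{limit}
\end{equation}
uniformly in $t$. Write $z=-\dot\varphi/\varphi$, where $\varphi$ is a Floquet solution of $\ddot\varphi+(\eta-x_0-u)\varphi=0$. Except at countably many real $E$ the two Floquet multipliers are distinct, and $\varphi$ has a limit as $\epsilon\downarrow0$. There are two cases.

If the multipliers are not real, the limiting $z$ is finite and has $\Im z>0$. We assign to these neurons the corresponding Lorentzian distribution of voltages. If the multipliers are real, then $\varphi$ can be taken real. In that case $V=-\dot\varphi/\varphi$ is a periodic trajectory of Eq.~\eqref{qif}, which spikes at the zeros of $\varphi$, and we place the neurons on it.

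In both cases the integral $\pi^{-1}\int_{t_1}^{t_2}\Im z\,dt=-\pi^{-1}[\arg\varphi]_{t_1}^{t_2}$ converges to the mean spike count. The exceptions are the countably many $E$ for which $\varphi$ vanishes at $t_1$ or $t_2$. To dominate the integral, put $\kappa=(1+|E|)^{1/2}$. Equation~\eqref{riccati} gives
\[
\frac{d}{dt}\arg(z+i\kappa)=\Im z-\kappa+\Im\frac{\eta-x_0-u-\kappa^2}{z+i\kappa}.
\]
Since $|z+i\kappa|\ge\kappa$ and the argument stays in $(0,\pi)$, we get $\int_{t_1}^{t_2}\Im z\,dt\le\pi+C\kappa(t_2-t_1)$ for $0<\epsilon\le d$. Dominated convergence in Eq.~\eqref{limit} shows that $R[u]$ is the firing rate of this state.

On the line $\Im\eta=d$, the resolvent in Eq.~\eqref{weyl} has a Neumann series for $\|u\|<d$. The term of order $j$ in $z$ is a $j$-linear expression of norm at most $d^{1-j}\|f_0\|_2^2$. This bound is integrable against $|g|$, because $\beta>3/2$. Hence
\begin{equation}
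R[u]=r(x_0)-K*u+\mathcal N(u),
\label{expansion}
\end{equation}
where $\mathcal N(0)=0$ and $\mathcal N$ has Lipschitz constant $O(\epsilon)$ on the ball $\|u\|\le\epsilon$, uniformly in the period. The linear kernel is $\pi^{-1}\Im\int g\,e^{2z_0s}d\eta$. The same bound shows that it belongs to $L^1(0,\infty)$, and moving the contour to the real axis identifies it with the kernel in Eq.~\eqref{kernel}.

\subsubsection{The critical frequency}

Since $K\in L^1$, the function $L$ is continuous on $\overline\HH$ and vanishes at infinity. Up to a positive factor it is the Cauchy integral $\int k\,g(x_0+k^2)(2k-i\lambda)^{-1}dk$. As $g$ is positive and analytic, $L(i\omega)$ is real-analytic and $\Im L(i\omega)<0$ for $\omega>0$.

If $-L(i\mathbb R)$ were contained in $\overline\Omega$, the Poisson formula and convexity would give $-L(\HH)\subset\overline\Omega$. This contradicts the assumed instability. Therefore
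\[
\omega_0=\sup\{\omega:-L(i\omega)\notin\overline\Omega\}
\]
is positive and finite. Moreover, $-L(i\omega_0)=P(it_0)$ for some $t_0$ with $0<\theta(t_0)<\pi$.

Consider the function $N(\omega)=|L(i\omega)|/\varrho(\arg(-L(i\omega)))$ on $(0,\infty)$. It is continuous, real-analytic wherever it is positive, and tends to zero at infinity. So the solutions of $N=1$ are isolated, and $N-1$ changes sign at $\omega_0$.

For $b=(\omega,t)$ in a small closed disc $\mathcal B$ around $b_0=(\omega_0,t_0)$, define
\[
D_k(b)=1+L(ik\omega)/P(ikt),\qquad k=1,2,\dots
\]
The set $\mathcal S=\{k:D_k(b_0)=0\}$ is finite and contains $1$. By Eq.~\eqref{disjoint}, $P(ikt)\notin\Omega$. On $\mathcal B$ we also have $P(it)\in\partial\Omega$, and $-L(ik\omega)\in\overline\Omega$ for $k\ge2$. Hence a zero of $D_k$ requires $N(k\omega)=1$. For $k\in\mathcal S$ and small $\mathcal B$, this forces $\omega=\omega_0$ and then $t=t_0$.

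The winding number of $D_1$ along $\partial\mathcal B$ is $\pm1$. Indeed, in the local coordinates $(|w|/\varrho(\arg w),\arg w)$, the points $-L(i\omega)$ and $P(it)$ differ by
\[
\big(N(\omega)-1,\ \arg(-L(i\omega))-\theta(t)\big).
\]
The first component changes sign at $\omega_0$, and the second is strictly decreasing in $t$. For $k\in\mathcal S$ with $k\ge2$ the winding number is zero, because $P(ikt)+\sigma L(ik\omega)$ has no zero on $\mathcal B$ for $0\le\sigma<1$.

\subsubsection{Bifurcation}

We seek $u$ with mean zero and period $2\pi/\omega$. Set $\tau_d=t/\omega$ and $J=x_0/\langle R[u]\rangle$, where the brackets denote the time average. By Eq.~\eqref{expansion}, $J=J_0+O(\|u\|^2)$. Let $\mathcal F_{\tau_d}$ denote the synaptic filter. The self-consistency condition is
\[
u-J\,\mathcal F_{\tau_d}\big(R[u]-\langle R[u]\rangle\big)=0 .
\]
After rescaling the period to $2\pi$, the left side is jointly continuous in $(b,u)$ and commutes with time shifts. Its linear part is the identity plus convolution with an $L^1$ function. This convolution is compact and depends continuously on $b$ in operator norm. The Fourier multipliers of the linear part are the $D_k(b)$.

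We can therefore solve for all modes outside $\pm\mathcal S$ by the contraction principle. This leaves continuous equations for the Fourier coefficients $\hat u=(\hat u_k)_{k\in\mathcal S}$,
\[
F_k(b,\hat u)=D_k(b)\,\hat u_k+O(|\hat u|^2)=0,\qquad k\in\mathcal S .
\]
They are equivariant under $\hat u_k\mapsto e^{ik\phi}\hat u_k$. If $\mathcal S=\{1\}$, the nonzero winding number gives a solution $b$ for each small $\hat u_1\ne0$. In general we use the degree argument for Hopf bifurcation with resonances~\cite{CMY78,Ize85}, in the following form.

Let $m=|\mathcal S|$, and put $\hat u_k=\epsilon v_k^{\,k}$ with $v$ on the unit sphere of $\mathbb C^m$. By equivariance, $F/\epsilon$ is a section of the bundle $\bigoplus_{k\in\mathcal S}\mathcal O(k)$ over $\mathcal B\times\mathbb{CP}^{m-1}$. Its real rank equals the dimension of the base. For small $\epsilon$, the restriction of this section to the boundary is homotopic, through nonvanishing sections, to $(D_k(b)v_k^{\,k})_k$.

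By the winding numbers found above, $D_k|_{\partial\mathcal B}$ extends to $\mathcal B$ without zeros for $k\ge2$, and with one nondegenerate zero for $k=1$. The resulting section has a single zero, with $v=[1:0:\dots:0]$, and its index is $\pm\prod_{k\in\mathcal S}k$. The relative Euler number is thus nonzero, so $F$ has a zero as well.

This gives a nonconstant periodic $u$ of size $O(\epsilon)$, and hence a nonconstant periodic firing rate. Letting $\mathcal B$ shrink to $b_0$ and $\epsilon\to0$ proves the theorem, with $\tau_0=t_0/\omega_0$. \hfill$\square$

\end{document}
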